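\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sk}{\hat S_k}
\newcommand{\opt}[1]{\phi^{\mathrm{OPT}}_{#1}}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Exp}{Exp}

\title{Bounding the Bias of Quantized Optimal Transport\\ using Exponential Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beugnot, Genevay, Greenewald and Solomon estimate Wasserstein distances by
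compressing a large sample to $k$ weighted points with $k$-means++. Their main
theorem bounds the bias of this estimator. Its proof quotes the $O(\log k)$
guarantee for $k$-means++, which contains the difficulty. We prove the theorem
from scratch, without the strengthened induction or the potential function
behind that guarantee. We run the seeding in continuous time and bound its
duration once from above and once from below. Comparing the two bounds gives the
result, and the logarithm appears as the maximum of $k$ exponential variables.
The same two inequalities handle extra anchor points and inexact sampling
probabilities.
\end{abstract}

When samples are cheap, the accuracy of an optimal transport (OT) estimate is
limited by the size of the linear program one can afford to solve.
\citet{beugnot} therefore draw $n\gg k$ samples, select $k$ \emph{anchors} among
them with $k$-means++, and transport only the weighted anchors. Their main
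theorem bounds the bias by two terms:
\begin{itemize}
\item a \emph{sampling} term, the distance from a measure to its $n$-point
empirical measure;
\item a \emph{quantization} term, $O(\sqrt{\log k})$ times the distance from the
empirical measure to its best $k$-point approximation.
\end{itemize}
The first is controlled by hypothesis. For the second, they invoke the theorem
of \citet{av}. A simpler complete proof must therefore simplify the analysis of
$k$-means++.

The obstacle in that analysis is that some cells of the optimal clustering
receive several anchors while others receive none. Existing proofs follow the
expected error of the neglected cells from one round to the next. We look only
at the end of the run. Let each cell attract anchors at a rate equal to its
current error. If many anchors went to cells that already had one, the run was
long, because those cells have small error. If the run was long, the neglected
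cells have small error too, or they would have been hit. Each of these two
sentences becomes a one-line inequality, valid for every run.

\paragraph{Related work.}
The link between quantization and $W_2$ goes back to \citet{pollard}; see also
\citet{canas}. \citet{av} bound the expected error of $k$-means++ by
$8(\log k+2)$ times the optimum. They combine an estimate for a single cell,
which we reuse with its proof (Lemma~\ref{lem:cell}), with an induction on the
numbers of remaining rounds and of uncovered cells. The simplest proof we know of
is that of \citet{dasgupta}. It replaces the induction by a potential, the number
of wasted anchors times the average error of an uncovered cell. Its drift is
bounded for each kind of round, using Cauchy--Schwarz when a new cell is covered,
and the bounds add up to a harmonic sum. We keep his count of wasted anchors.
The constant was improved by \citet{mrs} and \citet{kn}, and determined exactly
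by \citet{reddy}; these works build on the earlier induction or potential.

Exponential clocks are not new in this subject. \citet{mrs} realize $k$-means++
as an exponential race in order to parallelize it. \citet{reddy} studies a race
between a covered cell and the uncovered ones, and \citet{kn} compare the
algorithm with a process in which one permanent item absorbs all wasted draws.
Drawing exponential thresholds in advance for a process with varying rates is a
standard device \citep{sellke,anderson}. What we have not seen elsewhere is the
pathwise comparison \eqref{eq:two} and its use in place of the potential.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A direct proof of the bias bound.} We prove the theorem of
\citet{beugnot} for the same algorithm and every $k$, $n$ and $d$, with an
absolute constant (\S\ref{sec:theory}). No result on clustering is assumed. From
OT we use only the triangle inequality for $W_2$.
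\item \textbf{Two variants by the same argument.} Extra anchors and inexact
sampling have each required a separate analysis. For the expected $W_2$ error,
one more paragraph gives both (\S\ref{sec:variants}).
\end{itemize}

\paragraph{Notation.}
Throughout, $\mu$ and $\nu$ are probability measures on $\RR^d$ with finite
second moments, and $W_2(\mu,\nu)^2$ is the minimum of
$\int\|x-y\|^2\,d\pi(x,y)$ over their couplings $\pi$. The samples
$X_n\sim\mu^{\otimes n}$ and $Y_n\sim\nu^{\otimes n}$ are treated as multisets,
with empirical measures $\hat\mu_n$ and $\hat\nu_n$. For a finite set $S$, we
write $d(x,S)$ for the distance from $x$ to $S$ and $P_S$ for a nearest-point map
onto $S$. Pushforward is denoted by $\#$, logarithms are natural, and
$t_+=\max(t,0)$.

\section{Algorithm Overview}

The estimator of \citet{beugnot} is
\[
\Est(k,n)=W_2\big(P_{\Sk(X_n)\#}\hat\mu_n,\;P_{\Sk(Y_n)\#}\hat\nu_n\big),
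\]
where $\Sk$ is the output of Algorithm~\ref{alg}. We define $d(x,\emptyset)$ to
be a constant larger than the diameter of the sample. The first anchor is then
uniform, as usual, and needs no separate treatment. On the sample,
$d(\cdot,S)$ is always $1$-Lipschitz and can only decrease when an anchor is
added.

\begin{algorithm}[h]
\caption{$k$-means++ seeding \citep{av}}\label{alg}
\DontPrintSemicolon
\KwIn{Points $X_n$; number of anchors $k$.}
$S\leftarrow\emptyset$\;
\While{$|S|<k$ and $d(x,S)>0$ for some $x\in X_n$}{
Draw $x\in X_n$ with probability proportional to $d(x,S)^2$ and add it to $S$\;}
\KwRet{$\Sk(X_n)=S$}
\end{algorithm}

Selecting and weighting the anchors takes $O(nk)$ distance evaluations. The
choice $n=\lceil k^2\log k\rceil$ thus matches the $O(k^3\log k)$ cost of the
linear program.

\begin{theorem}[Informal; \citealp{beugnot}]\label{thm:informal}
Suppose that $N$ samples approximate $\mu$ and $\nu$ at rate $O(N^{-\alpha})$.
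With $n=\lceil k^2\log k\rceil$, the bias of $\Est(k,n)$ is $O(k^{-2\alpha})$ if
the quantization error is small, and $O(k^{-\alpha})$ in any case.
\end{theorem}

The formal result is Theorem~\ref{thm:main}. The two rates above are made
precise in Corollaries~\ref{cor:best} and~\ref{cor:worst}.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Bounding bias}

Let $\Bias(k,n)=|W_2(\mu,\nu)-\E\Est(k,n)|$. Since $W_2$ is a metric,
\begin{equation}\label{eq:bias}
\Bias(k,n)\le \E\,W_2\big(\mu,P_{\Sk(X_n)\#}\hat\mu_n\big)
+\E\,W_2\big(\nu,P_{\Sk(Y_n)\#}\hat\nu_n\big),
\end{equation}
and we can treat one measure at a time.

\begin{definition}[Quantization error]
The \emph{error} of $C\subseteq X_n$ with respect to $S$ is
$\phi_S(C)=\sum_{x\in C}d(x,S)^2$. We write $\opt{k}(X_n)$ for the minimum of
$\phi_S(X_n)$ over all $k$-point sets $S\subset\RR^d$.
\end{definition}

Restricting $S$ to a given domain, as \citet{beugnot} do, can only increase
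$\opt{k}$, so the next theorem holds for that convention too.

\begin{theorem}[Bias of the estimator]\label{thm:main}
For all $1\le k\le n$,
\begin{equation}\label{eq:main}
\E\,W_2\big(\mu,P_{\Sk(X_n)\#}\hat\mu_n\big)\le
\E\,W_2(\mu,\hat\mu_n)
+15\sqrt{\frac{1+\log k}{n}}\;\E\sqrt{\opt{k}(X_n)}.
\end{equation}
In particular, if $\E\,W_2(\mu,\hat\mu_n)=O(n^{-\alpha})$ and $k\ge2$, the
left-hand side is
\[
O\Big(n^{-\alpha}+\sqrt{(\log k)/n}\;\big(\E\,\opt{k}(X_n)\big)^{1/2}\Big).
\]
\end{theorem}

The last display is the statement of \citet[\S2.1]{beugnot}.

\begin{proof}
Moving each sample to its nearest anchor is a coupling of $\hat\mu_n$ and
$P_{\Sk\#}\hat\mu_n$, of cost $\phi_{\Sk}(X_n)/n$. Hence
\[
W_2\big(\mu,P_{\Sk\#}\hat\mu_n\big)\le
W_2(\mu,\hat\mu_n)+\sqrt{\phi_{\Sk}(X_n)/n}.
\]
Take expectations and apply Proposition~\ref{prop:seed}, proved below,
conditionally on $X_n$. This gives \eqref{eq:main}. The second claim follows from
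Jensen's inequality and $1+\log k\le3\log k$.
\end{proof}

Substituting in \eqref{eq:bias} gives the following.

\begin{corollary}\label{cor:best}
Let $k\ge2$ and $n=\lceil k^2\log k\rceil$. If $\E\,W_2(\mu,\hat\mu_n)$ and
$\E\,W_2(\nu,\hat\nu_n)$ are $O(n^{-\alpha})$, then
\[
\Bias(k,n)=O\Big((k^2\log k)^{-\alpha}
+\tfrac1k\big(\E\,\opt{k}(X_n)+\E\,\opt{k}(Y_n)\big)^{1/2}\Big).
\]
This is $O(k^{-2\alpha})$ whenever the second term is.
\end{corollary}

\subsection{Controlling the quantization error}\label{sec:race}

From here on the sample is fixed, and only the seeding is random.

\begin{proposition}\label{prop:seed}
$\E\sqrt{\phi_{\Sk}(X_n)}\le15\sqrt{(1+\log k)\,\opt{k}(X_n)}$.
\end{proposition}

To \emph{draw from} $C\subseteq X_n$ means to pick $x\in C$ with probability
$d(x,S)^2/\phi_S(C)$, where $S$ is the current set of anchors. Geometry enters
only through the next lemma.

\begin{lemma}[\citealp{av}]\label{lem:cell}
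If $\phi_S(C)>0$ and $x$ is drawn from $C$, then
$\E\,\phi_{S\cup\{x\}}(C)\le8\,\phi_{\{c\}}(C)$ for every $c\in\RR^d$.
\end{lemma}

\begin{proof}
Put $f=\phi_S(C)$ and $g_x=\phi_{\{x\}}(C)$. Averaging
$d(x,S)^2\le2d(y,S)^2+2\|x-y\|^2$ over $y\in C$ gives
$d(x,S)^2\le2(f+g_x)/|C|$. The new error is at most $\min(f,g_x)$, and
$(f+g_x)\min(f,g_x)\le2fg_x$. Its expectation is therefore at most
\[
\frac4{|C|}\sum_{x\in C}g_x
=8\sum_{y\in C}\|y-c\|^2-\frac8{|C|}\Big\|\sum_{y\in C}(y-c)\Big\|^2
\le 8\,\phi_{\{c\}}(C).\qedhere
\]
\end{proof}

\paragraph{Seeding in continuous time.}
Partition $X_n$ into the Voronoi cells $V_1,\dots,V_k$ of an optimal $k$-point
set, breaking ties arbitrarily and allowing empty cells. A cell is
\emph{covered} once one of its points has been chosen. The \emph{pool} is the
union of the covered cells. Let $\xi_1,\dots,\xi_k,\gamma_1,\dots,\gamma_k$ be
independent $\Exp(1)$ variables, called the \emph{thresholds}, and put
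$\Gamma_j=\gamma_1+\dots+\gamma_j$.
\begin{itemize}
\item Each uncovered cell has a clock, and the pool has a single clock. All
clocks start at $0$, and the clock of $C$ advances at speed $\phi_S(C)$.
\item An uncovered cell $V_i$ rings when its clock reaches $\xi_i$. The pool
rings when its clock reaches $\Gamma_1$, then $\Gamma_2$, and so on.
\item When $C$ rings, we draw an anchor from $C$, using fresh randomness. A cell
that has rung discards its clock and joins the pool. We stop after $k$ rings, or
earlier if the total error is $0$.
\end{itemize}
This process has the law of Algorithm~\ref{alg}. Indeed, suppose that clocks with
constant speeds have independent $\Exp(1)$ distances to travel. Then each one
arrives first with probability proportional to its speed. Given the winner and
its arrival time, the distances left to the others are again independent
$\Exp(1)$, by memorylessness. Our speeds are constant between rings, and the pool
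starts a fresh $\gamma_j$ after each of its rings, so this applies in every
round. Given the past, $C$ thus rings next with probability
$\phi_S(C)/\phi_S(X_n)$, and the next anchor is $x$ with probability
$d(x,S)^2/\phi_S(X_n)$.

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
Let $h_i$ be the error of $V_i$ just after it rings, with $h_i=0$ if it never
does. Put
\[
H=\sum_{i\le k}h_i,\qquad M=\max_{i\le k}\xi_i,\qquad
Z=\max_{j\le k}\frac{j}{\Gamma_j}.
\]
The error of a cell never increases, so the error of the pool is at most $H$ at
all times.

\smallskip\noindent\emph{Step 1: read the clocks at the end.} We claim that
\begin{equation}\label{eq:path}
\phi_{\Sk}(X_n)\le(1+MZ)\,H.
\end{equation}
This is clear if the final error is $0$ or if every cell is covered. Otherwise,
let $T>0$ be the time of the $k$-th ring, and suppose that $u\ge1$ cells remain
uncovered, with total final error $U$. The cells rang $k-u$ times, so the pool
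rang $u$ times. Then
\begin{equation}\label{eq:two}
\boxed{\;T\,U\le u\,M\qquad\text{and}\qquad\Gamma_u\le T\,H.\;}
\end{equation}
The first inequality holds because each of the $u$ uncovered clocks ran for time
$T$, at a speed no less than its cell's final error, without passing $M$. The
second holds because the clock of the pool reached $\Gamma_u$ at speed at most
$H$. Eliminating $T$ gives $U\le M(u/\Gamma_u)H\le MZH$, which proves
\eqref{eq:path}.

\smallskip\noindent\emph{Step 2: average over the draws.} Fix all thresholds.
The set that rings in a given round is now determined by the earlier anchors, and
the new anchor is still drawn from that set with fresh randomness. Each cell
rings at most once. Applying Lemma~\ref{lem:cell} at that ring, with $c$ the
optimal center of the cell, and summing over cells gives
$\E[H\mid\xi,\gamma]\le8\,\opt{k}(X_n)$. Since $M$ and $Z$ depend only on the
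thresholds, \eqref{eq:path} and Jensen's inequality yield
\begin{equation}\label{eq:cond}
\E\Big[\sqrt{\phi_{\Sk}(X_n)}\;\Big|\;\xi,\gamma\Big]
\le\big(1+\sqrt{MZ}\big)\sqrt{8\,\opt{k}(X_n)}.
\end{equation}

\smallskip\noindent\emph{Step 3: average over the thresholds.} Two union bounds
remain. First,
\[
\E M\le\int_0^\infty\min(1,ke^{-t})\,dt=1+\log k.
\]
Second, $\Gamma_j$ has density at most $t^{j-1}/(j-1)!$, and
$j^j/j!\le e^{j-1}$. So for $z\ge4$,
\[
\PP(Z>z)\le\sum_{j\ge1}\frac{(j/z)^j}{j!}\le\frac1{z-e}\le\frac4z,
\qquad\text{whence}\qquad
\E\sqrt Z\le2+\int_2^\infty\frac{4\,ds}{s^2}=4.
\]
As $M$ and $Z$ are independent, $\E\sqrt{MZ}\le4\sqrt{1+\log k}$. Taking
expectations in \eqref{eq:cond} and using $5\sqrt8<15$ finishes the proof.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:scope}
The bias involves $W_2$ rather than $W_2^2$, and the proof takes advantage of
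this: $\sqrt Z$ is integrable, but $Z\ge1/\Gamma_1$ is not. We therefore do not
recover the bound of \citet{av} on $\E\,\phi_{\Sk}(X_n)$, which is more than
Theorem~\ref{thm:main} needs. Quoting that bound would also give a smaller
absolute constant than $15$.
\end{remark}

\section{Extra Anchors and Inexact Sampling}\label{sec:variants}

The potential argument needs the average error of an uncovered cell to be
nonincreasing in expectation. This can fail as soon as the sampling probabilities
are perturbed. In that setting \citet{bers} obtained a factor $O(\log^2k)$, and
further arguments were needed to restore $O(\log k)$ \citep{gor,shah}. Comparing
$k$ anchors with the best $m<k$ points has also been analyzed separately
\citep{wei,mrs,kn}. The inequalities \eqref{eq:two} use only a count of the rings
and one-sided bounds on the speeds, so they handle both changes at once. As in
Remark~\ref{rem:scope}, we bound the mean of $\sqrt\phi$, whereas those papers
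bound the mean of $\phi$.

\begin{proposition}\label{prop:general}
Let $1\le m\le k$ and $\kappa\ge1$. Suppose that each anchor is chosen with
probability proportional to weights $w(x)$, which may depend on $X_n$ and on the
earlier anchors, and which satisfy $d(x,S)^2\le w(x)\le\kappa\,d(x,S)^2$. Then
\[
\E\sqrt{\phi_{\Sk}(X_n)}\le15\,\kappa\sqrt{(1+\theta)\,\opt{m}(X_n)},
\qquad\text{where }\theta=\Big(\log\frac{m}{k-m+1}\Big)_+.
\]
\end{proposition}

\begin{proof}
Run the process of \S\ref{sec:race} on the cells of an optimal $m$-point set,
with speeds $\sum_{x\in C}w(x)$ and draws proportional to $w$. Each probability
in Lemma~\ref{lem:cell} grows by a factor of at most $\kappa$, so
$\E[H\mid\xi,\gamma]\le8\kappa\,\opt{m}(X_n)$. Replace $M$ by
\[
M'=\theta+\frac1{k-m+1}\sum_{i\le m}(\xi_i-\theta)_+,
\qquad\text{for which}\qquad
\E M'=\theta+\frac{me^{-\theta}}{k-m+1}\le1+\theta.
\]
If $u\ge1$ cells are uncovered after $k$ rings, the pool rang $j=k-m+u$ times.
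Since $j\ge u$ and $j\ge k-m+1$, the inequalities \eqref{eq:two} become
\[
T\,U\le\sum_{V_i\text{ uncovered}}\xi_i
\le u\theta+\sum_{i\le m}(\xi_i-\theta)_+\le jM'
\qquad\text{and}\qquad\Gamma_j\le\kappa\,T H.
\]
Hence $\phi_{\Sk}(X_n)\le\kappa(1+M'Z)H$ in all cases. As $M'$ is independent of
$Z$, Steps 2 and 3 conclude as before.
\end{proof}

Returning to Algorithm~\ref{alg} and to random samples, we obtain the worst-case
rate in Theorem~\ref{thm:informal} with no logarithmic loss. It could also be
deduced from \citet{wei}.

\begin{corollary}\label{cor:worst}
Let $\alpha>0$, and suppose that $\E\,W_2(\mu,\hat\mu_N)$ and
$\E\,W_2(\nu,\hat\nu_N)$ are at most $KN^{-\alpha}$ for all $N\le n$. Then
$\Bias(k,n)\le62K(k/2)^{-\alpha}$ for all $k\le n$.
\end{corollary}

\begin{proof}
Take $\kappa=1$ and $m=\lceil k/2\rceil$, so that $\theta=0$. Let $\hat\mu_m$ be
the empirical measure of the first $m$ samples. It has at most $m$ atoms, so
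\[
\sqrt{\opt{m}(X_n)/n}\le W_2(\hat\mu_n,\hat\mu_m)
\le W_2(\mu,\hat\mu_n)+W_2(\mu,\hat\mu_m).
\]
Use Proposition~\ref{prop:general} in the proof of Theorem~\ref{thm:main}. The
first term of \eqref{eq:bias} is then at most
$16Kn^{-\alpha}+15Km^{-\alpha}\le31K(k/2)^{-\alpha}$, and so is the second.
\end{proof}

\section{Conclusion}

Beyond the one-cell estimate, the bias bound of \citet{beugnot} follows from
reading the clocks once, when the last anchor is chosen. Wasted anchors show that
the run was long, and a long run leaves no expensive cell uncovered. The loss
relative to the best quantizer is controlled by the single variable $MZ$, whose
law does not depend on the data.

\end{document}
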